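\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\title{Positivity of Weighted Volumes by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Cuturi (2012) states that the total weight of the contingency tables with margins $r$ and $c$ is a positive definite kernel of $(r,c)$ as soon as the matrix of weights is positive definite. We give a short proof by induction on the mass of the histograms. It consists of one double count and of the fact that a product of positive definite kernels is positive definite. The permutations, factorials and Fisher--Yates statistic of the original proof are not needed. The same induction bounds the eigenvalues of the kernel, and shows that it is strictly positive definite when the matrix of weights is.
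\end{abstract}

\maketitle

\section{Introduction}
Two warehouses hold $3$ crates and $1$ crate of apples, and two shops have ordered $2$ crates each. With one row per warehouse and one column per shop, the orders can be met in two ways:
$$
\begin{bmatrix}2&1\\0&1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}1&2\\1&0\end{bmatrix}.
$$
One shop now calls to cancel some or all of the crates it expects from one warehouse. How many different calls are possible? A route that carries $x$ crates allows $x$ cancellations, so the answer is $4$ under either plan. More generally, \emph{every} plan that moves $N$ crates can be cut back along a single route in exactly $N$ ways. A sum over plans can therefore be traded for a sum over smaller plans, at the cost of a factor $N$ that does not depend on the plan.

Such sums are of interest in machine learning. The optimal transportation distance compares two histograms through the cheapest plan between them, and in general it does not yield a positive definite kernel by exponentiation~\citep[\S8.3]{peyre2019}. \citet[Theorem 1]{cuturi2012} proved that a weighted sum over \emph{all} integral plans is such a kernel, provided that the weights of the routes form a positive definite matrix.

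We show in this note that the count above is all the combinatorics his theorem requires. Section~\ref{sec:back} fixes notation and discusses earlier work. Section~\ref{sec:main} contains the proof. Section~\ref{sec:eig}, on which that proof does not depend, draws eigenvalue bounds from the same computation.

\section{Background}\label{sec:back}

\subsection{Histograms, Contingency Tables and Weighted Volumes}
Fix $d\geq1$, let $\NN=\{0,1,2,\dots\}$, and write $e_1,\dots,e_d$ for the canonical basis of $\RR^d$ and $\ones_d$ for its sum. The histograms of mass $N$, and the contingency tables with margins $r,c\in\ZZ^d$, form the finite sets
$$
\Sigma_d^N\defeq\{r\in\NN^d \mid r^T\ones_d=N\},\qquad
\UU(r,c)\defeq\{X\in\NN^{d\times d}\mid X\ones_d=r,\ X^T\ones_d=c\}.
$$
Given $K=[k_{ij}]\in\RR^{d\times d}$, the weight of a table and the \emph{weighted volume} of $\UU(r,c)$ are
$$
w(X)\defeq\prod_{i,j=1}^d k_{ij}^{x_{ij}},\qquad
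T(r,c\,;K)\defeq\sum_{X\in\UU(r,c)}w(X),
$$
where $0^0=1$. We write $T(r,c)$ when $K$ is fixed. If $r$ or $c$ has a negative coordinate, or if their masses differ, the sum is empty and $T(r,c)=0$.

\subsection{Earlier Proofs of Positivity}
Two cases were settled by \citet{cuturi2007}: binary histograms, through permanents, and weights all equal to $1$, through the Robinson--Schensted--Knuth correspondence. \citet{barvinok2008} expressed $T$ as an expected permanent, with an independent exponential variable attached to each cell. A preprint of \citet{cuturi2006} approaches positivity by giving these variables the product form $\gamma_i\gamma_j$. Such variables multiply all tables of $\UU(r,c)$ by the same number, so they cannot by themselves supply the factor $\prod_{ij}x_{ij}!$ on which Barvinok's identity rests.

The closest work, and the only earlier proof of the general statement that we know of, is that of \citet{cuturi2012}. It encodes histograms as words of length $N$ and then takes three steps. The quantity $\prod_{ij}x_{ij}!$ is shown to be a positive definite kernel on words, by factoring it into $N-1$ kernels built from binary encodings (Lemmas 2 and 3 there). Its product with the weight is symmetrized over all permutations of $N$ letters (Lemma 4). Finally, the Fisher--Yates formula for the number of permutations that induce a given table converts the result back into $T$ (Lemma 5). Our proof has no counterpart to these steps. It retains only the closure of positive definite kernels under sums and products, which the original also uses.

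\subsection{Relationships with Classical Recurrences}\label{subsec:rec}
The counting device is classical. \citet{erdos1942} used it to obtain the recurrence $n\,p(n)=\sum_{v,m\geq1}v\,p(n-mv)$ for integer partitions; see also \citet{andrews2016}. Our Equation~\eqref{eq:rec} is likewise an instance of Newton's identity $Nh_N=\sum_{m=1}^Np_mh_{N-m}$ between complete symmetric functions and power sums~\citep[\S I.2]{macdonald1995}: evaluate it at the $d^2$ quantities $k_{ij}s_it_j$ and take the coefficient of $s^rt^c$. When all weights equal $1$, positivity can also be read off the power sum expansion of the Cauchy product~\citep[\S I.4]{macdonald1995}. None of these results is assumed below. Our contribution is the observation that the recurrence carries positive definiteness from smaller masses to larger ones, for every positive definite $K$.

\subsection{Products of Positive Definite Kernels}
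As is customary for kernels, a symmetric function $A:S\times S\to\RR$ on a finite set $S$, or the corresponding matrix, is called \emph{positive definite} if $\sum_{p,q\in S}a_pa_qA(p,q)\geq0$ for all $a\in\RR^S$. It is \emph{strictly} positive definite if equality forces $a=0$. We need one standard fact, the product rule of \citet{schur1911}: if $A_1,\dots,A_n$ are positive definite and each $f_t$ maps a finite set $S$ to the index set of $A_t$, then $(p,q)\mapsto\prod_tA_t(f_t(p),f_t(q))$ is positive definite on $S$. Its usual proof is recalled in the Appendix.

\section{Positive Definiteness of the Weighted Volume}\label{sec:main}

\begin{theorem}[\citealp{cuturi2012}]\label{theo:main}
If $K\in\RR^{d\times d}$ is positive definite, then $T(\cdot,\cdot\,;K)$ is a positive definite kernel on $\Sigma_d^N$ for every $N\in\NN$.
\end{theorem}

The idea is that removing $m$ units from cell $(i,j)$ changes the row sums in a way that does not involve $j$, and the column sums in a way that does not involve $i$. The two indices interact only through the weight $k_{ij}^m$ of what was removed, and this weight is a positive definite kernel of $i$ and $j$.

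\begin{proof}
Since $K$ is symmetric, transposing tables gives $T(r,c)=T(c,r)$. We proceed by induction on $N$, starting from $T(0,0)=1$. Let $N\geq1$ and $r,c\in\Sigma_d^N$.

For each $X\in\UU(r,c)$ there are exactly $\sum_{ij}x_{ij}=N$ triples $(m,i,j)$ with $1\leq m\leq x_{ij}$. For a fixed triple, subtracting $m$ from entry $(i,j)$ is a bijection $X\mapsto Y$ from $\{X\in\UU(r,c)\mid x_{ij}\geq m\}$ onto $\UU(r-me_i,c-me_j)$, and $w(X)=k_{ij}^m\,w(Y)$. Hence
\begin{equation}\label{eq:rec}
N\,T(r,c)=\sum_{m=1}^N\sum_{i,j=1}^d k_{ij}^m\,T(r-me_i,\,c-me_j).
\end{equation}
Let $(a_r)_{r\in\Sigma_d^N}$ be real numbers. Multiply~\eqref{eq:rec} by $a_ra_c$, sum over $r$ and $c$, and substitute $u=r-me_i$, $v=c-me_j$. Terms in which $u$ or $v$ has a negative coordinate vanish, which leaves
\begin{equation}\label{eq:quad}
N\sum_{r,c}a_ra_c\,T(r,c)=\sum_{m=1}^N\ \sum_{(i,u),(j,v)}a_{u+me_i}\,a_{v+me_j}\;k_{ij}^m\,T(u,v),
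\end{equation}
where $(i,u)$ and $(j,v)$ range over $\{1,\dots,d\}\times\Sigma_d^{N-m}$. On that set, the kernel $k_{ij}^m\,T(u,v)$ is the product of $m$ copies of $K$ and of the weighted volume at mass $N-m$. It is positive definite by the induction hypothesis and the product rule. Every inner sum in~\eqref{eq:quad} is therefore nonnegative.
\end{proof}

\begin{remark}
The original statement also asks that the entries of $K$ be nonnegative, which is not needed. Since $T$ vanishes between histograms of different masses, the theorem extends at once to any finite family of histograms in $\NN^d$.
\end{remark}

\section{Eigenvalues of the Weighted Volume Kernel}\label{sec:eig}
Theorem~\ref{theo:main} remains true if positive definiteness is understood in the strict sense in both the hypothesis and the conclusion. This follows from a quantitative reading of Equation~\eqref{eq:quad}. Write $\bT_N$ for the matrix $[T(r,c\,;K)]_{r,c\in\Sigma_d^N}$.

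\begin{theorem}\label{theo:eig}
Let $K$ be symmetric with all eigenvalues in $[\lambda,\mu]$, where $\lambda\geq0$. Then all eigenvalues of $\bT_N$ lie in $[\lambda^N,\mu^N]$. In particular, $\bT_N$ is strictly positive definite if $K$ is.
\end{theorem}

\begin{proof}
We use induction again, starting from $\bT_0=[1]$. For $1\leq m\leq N$, the matrix $[k_{ij}^m\,T(u,v)]$ in~\eqref{eq:quad} is the principal submatrix of the Kronecker product $K^{\otimes m}\otimes\bT_{N-m}$ on the indices $(i,\dots,i,u)$. By the induction hypothesis, the eigenvalues of this symmetric product lie in $[\lambda^N,\mu^N]$, and hence so do those of the submatrix. The right-hand side of~\eqref{eq:quad} thus lies between $\lambda^NZ$ and $\mu^NZ$, where
$$
Z\defeq\sum_{m=1}^N\sum_{i=1}^d\sum_{u\in\Sigma_d^{N-m}}a_{u+me_i}^2
=\sum_{r\in\Sigma_d^N}a_r^2\;\#\{(m,i)\mid 1\leq m\leq r_i\}
=N\sum_{r\in\Sigma_d^N}a_r^2.
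$$
Dividing by $N$ gives $\lambda^N\|a\|^2\leq a^T\bT_Na\leq\mu^N\|a\|^2$.
\end{proof}

\begin{remark}
Neither bound can be improved in terms of $\lambda$ and $\mu$ alone: if $K$ is diagonal, then $\bT_N$ is diagonal with entries $\prod_ik_{ii}^{r_i}$.
\end{remark}

\section{Conclusion and Future Work}
The quadratic form of the weighted volume at mass $N$ is the average of $N$ quadratic forms, each built from $K$ and from the weighted volume at a smaller mass. Both positivity and the eigenvalue bounds follow from this. The argument uses the freedom to add any number of units to any cell, and without that freedom the conclusion can fail. For instance, with $r=[2,0]$ and $c=[1,1]$ there is no binary table in $\UU(r,r)$ and there is one in $\UU(r,c)$, so the number of binary tables is not a positive definite kernel. It would be useful to find families of tables that obey a recurrence like~\eqref{eq:rec} and are small enough to be summed over quickly.

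\section*{Appendix: The Product Rule}

\begin{lemma}[\citealp{schur1911}]
For $1\leq t\leq n$, let $A_t$ be a positive definite kernel on a finite set $S_t$, and let $f_t$ map a finite set $S$ to $S_t$. Then $(p,q)\mapsto\prod_tA_t(f_t(p),f_t(q))$ is positive definite on $S$.
\end{lemma}

\begin{proof}
Write $A_t(x,y)=\langle g_t(x),g_t(y)\rangle$, where $g_t(x)$ is column $x$ of $A_t^{1/2}$. The product equals $\langle g(p),g(q)\rangle$ with $g(p)=\bigotimes_tg_t(f_t(p))$, so it is symmetric and its quadratic form is $\|\sum_pa_pg(p)\|^2\geq0$.
\end{proof}

\end{document}
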